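# The Critical Horizon for One-Switch Optimal Vaccination in Metapopulation Epidemics with Nonlinear Incidence and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moschen and Aronna proved that, under linear incidence, progression and cost, optimal vaccination of a metapopulation switches at most once per group and week. This paper determines how far linearity can be relaxed. We keep the progression linear and let the force of infection and the health cost be increasing functions of weighted prevalence, in stages with exit rates at most $\gamma$. These functions determine a number $\Theta$ such that the one-switch structure holds on the horizon $T$, for all networks and stage structures, if and only if $\gamma T\le\Theta$. For incidence $y^\alpha$ with $0<\alpha<1$ and linear cost, $\Theta=-\ln(1-\alpha)/\alpha$. Beyond the threshold, two groups with enough disease stages can force any number of switches in one week. Beyond the threshold of a smooth cost with positive second derivative, they can force infinitely many switches followed by a singular arc. Finally, for SIR models whose incidence, recovery and cost are smooth with positive derivatives, the structure holds for all three-group networks and all horizons only if all three are linear.

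## I. Introduction

Vaccination campaigns commonly follow the principle that a dose in stock should be given as soon as capacity allows. The principle reduces planning to the choice of a few stopping times. For coupled populations, its mathematical support comes from models in which infection risk and health cost are proportional to prevalence. Saturating incidence [7], power-law incidence [8], and costs that accelerate as hospitals fill all lie outside that setting.

The single-population problem was analyzed by Behncke [2]. Penn and Donnelly [3] showed that greater vaccination effort reduces total infections in multi-group SIR models. Almeida, Ducasse and Paparelli [4] showed that vaccinating at the outset is best in an age-structured SIR model, and suggested that other vector fields could behave differently [4, Remark 1.2]. Waiting is known to be optimal in some cases for a different objective, the eradication time [6]. For that objective, Park, Jang and Kim [5] give a single-switch criterion in one population with state-dependent rates.

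The closest work is that of Moschen and Aronna [1], who consider $K$ groups, daily capacities and weekly shipments. Under a linearity assumption, they exclude singular arcs and show that each group is vaccinated at full capacity from the start of each week until a single stopping time. They leave the relaxation of that assumption open. The contributions of this paper are the following.

- An extension of both theorems of [1] to incidence and cost that are increasing functions of weighted prevalence, up to an explicit horizon (Theorem 1).
- A matching lower bound: on any longer horizon, two groups with sufficiently many disease stages can force arbitrarily many switches in the first week (Theorem 2).
- For costs with positive second derivative, beyond their critical horizon, a two-group example whose unique optimal control chatters and then follows a singular arc (Theorem 3).
- A converse to [1] for smooth three-group SIR models: any nonlinearity in incidence, recovery or cost destroys the structure on some network, for every long enough horizon (Theorem 4).

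Section II sets up the model and Section III gives optimality conditions. Section IV contains the theorems, Section V evaluates the threshold, and Section VI concludes. The Appendix proves the technical lemmas.

*Notation.* Vector inequalities are componentwise, and $e_1$ is the first unit vector. A matrix is Metzler if its off-diagonal entries are nonnegative. Statements about controls hold almost everywhere (a.e.).

## II. Epidemic Model Formulation

Group $i\in\{1,\dots,K\}$ has size $n_i>0$, susceptible proportion $s_i$, and proportions $x_i\in\mathbb R^d$ in the disease stages. Writing $v_i$ for the product $u_is^{(i)}$ of [1], the dynamics are

$$\dot s_i=-s_if_i(\boldsymbol x)-v_i,\qquad \dot x_i=s_if_i(\boldsymbol x)e_1+g(x_i).\tag{1}$$

Initially $s_i>0$ and $x_i\ge0$, and these proportions sum to at most one in each group.

The *weeks* are the sets $[7w,7w+7)\cap[0,T]$. The cumulative supply $D$ is positive, nondecreasing and constant on each week. Given capacities $v_i^{\max}\ge0$, a measurable control is *admissible* if, on $[0,T]$,

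$$0\le v_i\le v_i^{\max},\qquad s_i>0,\qquad V(t):=\sum_in_i\int_0^tv_i\le D(t).$$

The condition $s_i>0$ corresponds to the boundedness of $u_i$ in [1]. With $c_v>0$, we minimize

$$J=c_vV(T)+B,\qquad B=\sum_in_i\int_0^Tf_0(x_i)\,dt.$$

A control is **one-switch** if, in every week, each $v_i$ equals $v_i^{\max}$ on an initial segment and $0$ on the remainder. Either part may be empty.

A *response* is a continuous function $h$ on $[0,\infty)$ with $h(0)=0$ that has a continuous positive derivative on $(0,\infty)$. Fix responses $h,h_0$ and a rate $\gamma>0$.

**Assumption 1.**

(a) $g(x)=Gx$, where $G$ is Metzler with zero column sums.

(b) $f_i=a_ih(y_i)$ with $a_i>0$. The *exposure* $y_i=\sum_j\beta_{ij}\cdot x_j$ has $\beta_{ij}\ge0$ and $y_i(0)>0$.

(c) $f_0(x)=c\cdot x+a_0h_0(\beta_0\cdot x)$ with $c,\beta_0,a_0\ge0$, and $(c+a_0\beta_0)\cdot e^{Gt}e_1>0$ for $t>0$. If $a_0>0$, then $\beta_0\cdot x_i(0)>0$ for all $i$.

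(d) $\beta^\top(G+\gamma\,\mathrm{Id})\ge0$ for each of the vectors $\beta=\beta_{ij}$ and $\beta=\beta_0$.

Item (d) holds whenever the stages counted by these vectors have exit rates at most $\gamma$. For SIR or SEIR transmission, $\gamma$ is the recovery rate. Item (d) gives $\dot y_i\ge-\gamma y_i$, and likewise for $\beta_0\cdot x_i$. Thus an exposure can rise at any speed but can fall only at rate $\gamma$.

Accordingly, call a continuous $y:[0,\infty)\to(0,\infty)$ a *profile* if $e^ty(t)$ is nondecreasing. Let $\Theta(h)\in[0,\infty]$ be the supremum of the $\theta\ge0$ such that

$$\int_0^\theta e^{-t}h'(y(t))\,dt\le h'(y(0))\quad\text{for every profile }y.\tag{2}$$

Then (2) holds for every finite $\theta\le\Theta(h)$. Set

$$\Theta=\min\{\Theta(h),\Theta(h_0)\}.$$

Postponing an infection removes exposure now and adds exposure later. Inequality (2) says that this exchange is never harmful.

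**Proposition 1.**

(i) If $h$ is concave, (2) holds if and only if $h(a)-h(ae^{-\theta})\le ah'(a)$ for all $a>0$.

(ii) If $h$ is convex, (2) holds if and only if $(1-e^{-\theta})\,h'(\bar a)\le h'(a)$ for all $0<a<\bar a$.

(iii) $\Theta(h)=\infty$ if and only if $h$ is linear.

*Proof.* (i) A profile starting at $a$ lies above the profile $ae^{-t}$. The latter therefore maximizes the integral in (2), and gives the value $(h(a)-h(ae^{-\theta}))/a$.

(ii) Sufficiency follows by bounding $h'(y(t))$ by its maximum on $[0,\theta]$. For necessity, use profiles that rise quickly from $a$ to $\bar a$ and stay there.

(iii) A linear $h$ satisfies (2) for every $\theta$. Conversely, let $\Theta(h)=\infty$. Profiles that rise quickly from $a$ to $\bar a$ and then decay like $e^{-t}$ give $h'(a)\ge h(\bar a)/\bar a$ for $a<\bar a$. Both sides have the same integral over $a\in(0,\bar a)$, so equality holds throughout. ∎

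## III. Necessary Conditions for Optimality

Only $C^1$ regularity of the data near the trajectory is used in this section. Along an admissible control, define $p_i\in\mathbb R$ and $\mathbf q_i\in\mathbb R^d$ by $p_i(T)=0$, $\mathbf q_i(T)=0$ and

$$\begin{aligned}-\dot p_i&=f_i\,(q_i-p_i),\\ -\dot{\mathbf q}_j&=Dg(x_j)^\top\mathbf q_j+n_j\nabla f_0(x_j)+\sum_im_i\nabla_{x_j}f_i,\end{aligned}\tag{3}$$

where $q_i=\mathbf q_i\cdot e_1$ and $m_i=s_i(q_i-p_i)$. These are the shadow prices of [1], [2] with the sign reversed. In particular,

$$p_i(t)=\int_t^Tf_i(\tau)\,e^{-\int_t^\tau f_i}\,q_i(\tau)\,d\tau.\tag{4}$$

Differentiating $\sum_i(p_i\,\delta s_i+\mathbf q_i\cdot\delta x_i)$ along the linearization of (1) gives the first variation

$$\delta B=\sum_i\Big(p_i(0)\,\delta s_i(0)+\mathbf q_i(0)\cdot\delta x_i(0)-\int_0^Tp_i\,\delta v_i\,dt\Big).\tag{5}$$

Hence the gradient of $J$ with respect to $v_i$ is $c_vn_i-p_i$.

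**Lemma 1.** (a) If every $p_i$ is strictly decreasing along an optimal control, that control is one-switch.

(b) Suppose that, along $v\equiv0$, there are $L>0$ and $0<t_1<\dots<t_N<T$ with $(-1)^k(p_1(t_k)-L)>0$ for all $k$. Take $c_v=L/n_1$ and sufficiently small positive capacities. Then an optimal control exists. Every optimal control has $v_1=0$ near $t_k$ for odd $k$, and $v_1=v_1^{\max}$ near $t_k$ for even $k$.

*Proof.* (a) Suppose $v_i$ is not one-switch in a week $W$. Then there is $\bar t\in W$ such that $v_i<v_i^{\max}$ on a set of positive measure in $W$ before $\bar t$, and $v_i>0$ on a set of positive measure in $W$ after $\bar t$. Move a small quantity of doses from the second set to the first.

The function $V$ is unchanged outside $W$. Inside $W$ it is at most $V(\sup W)$, which does not exceed that week's value of $D$. Positivity of the susceptibles persists. The new control is therefore admissible, and (5) shows that it costs strictly less.

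(b) As the capacities tend to zero, the states and adjoints converge uniformly to those of $v\equiv0$, uniformly over the box $0\le v_i\le v_i^{\max}$. For small capacities the whole box is thus admissible, and $c_vn_1-p_1$ has a fixed sign near each $t_k$. The box is weak-* compact. Since $v$ enters (1) additively, Gronwall's inequality makes $J$ weak-* continuous, so a minimizer exists. The sign of the gradient determines it near each $t_k$. ∎

Part (a) applies on any interval where the supply is constant, so it also covers the smoothed supply of [1]. The supply constraint is inactive in all the counterexamples below.

## IV. Main Results

For a positive continuous $y$ on $[0,T]$, put

$$\Lambda_y(t,\sigma)=\int_t^\sigma e^{-\gamma(\tau-t)}h'(y(\tau))\,d\tau,\qquad\text{so that}\qquad \partial_t\Lambda_y=\gamma\Lambda_y-h'(y(t)).\tag{6}$$

We abbreviate $\Lambda_y(t)=\Lambda_y(t,T)$.

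### A. Up to the critical horizon

**Lemma 2.** Under Assumption 1 with $\gamma T\le\Theta$, every admissible control has $m_i>0$ on $[0,T)$ for all $i$.

The proof is in the Appendix.

**Theorem 1.** Under Assumption 1 with $\gamma T\le\Theta$, every optimal control is one-switch. In particular, it has no singular arc.

*Proof.* By (3) and Lemma 2, $\dot p_i=-f_im_i/s_i<0$ on $[0,T)$. Apply Lemma 1(a). ∎

For linear responses, $\Theta=\infty$ and Assumption 1(d) holds for any large $\gamma$. Theorem 1 therefore contains [1, Theorems 1 and 2].

### B. Beyond the critical horizon

The first of the next two lemmas turns any violation of (2) into oscillations. The second realizes the required exposure with finitely many stages, using the Szász operator [11]. Both are proved in the Appendix.

**Lemma 3.** Let $\gamma T>\Theta(h)$, $N\ge2$ and $0<\delta<T$. There are a positive $y\in C^1[0,T]$ with $\dot y+\gamma y>0$, a level $L>0$, and times $0<t_1<\dots<t_N<\delta$ such that

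$$(-1)^k(\Lambda_y(t_k)-L)>0,\qquad k=1,\dots,N.\tag{7}$$

**Lemma 4.** Let $\iota$ be positive and continuous on $[0,T]$. For each integer $\lambda\ge1$ there is a finite chain

$$\dot\xi_k=\lambda(\xi_{k+1}-\xi_k)\quad(0\le k\le M),\qquad\xi_{M+1}=0,$$

with nonnegative initial data, such that the outflows $\iota_\lambda=\lambda\xi_0$ converge uniformly to $\iota$ on $[0,T]$. If $\iota\in C^1$, the convergence holds in $C^1$.

The chain will consist of noninfectious stages that are filled only by the initial data. It acts as a stream of imported cases.

**Theorem 2.** Let $\gamma T>\Theta$, $N\ge2$ and $0<\delta<\min\{7,T\}$. There is an instance satisfying Assumption 1, with $K=2$, positive capacities and $d$ depending on $N$, for which an optimal control exists and the following holds. For some $0<t_1<\dots<t_N<\delta$, every optimal control has $v_1=0$ near the odd-indexed times and $v_1=v_1^{\max}$ near the even-indexed times. If $\gamma T>\Theta(h)$, the cost can be taken linear.

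*Proof.* Apply Lemma 3 to whichever response has its threshold exceeded, and apply Lemma 4 to $\iota=\dot y+\gamma y$. Replace $y$ by the solution of $\dot y=-\gamma y+\iota_\lambda$ with the same initial value. For large $\lambda$, (7) persists.

Let the chain feed a stage $I$, which empties into a stage $R$ at rate $\gamma$. Let $x^\circ$ have entry $y(0)/b$ in $I$, entries $\xi_k(0)/b$ in the chain, and zeros elsewhere. Choose $b$ so large that these entries sum to at most $1/2$. Without new infections, the initial state $x^\circ$ gives $bI=y$. All vectors $\beta$ below are multiples of the unit vector $e_I$, so Assumption 1(d) holds.

*Case 1: $\gamma T>\Theta(h)$.* Add a first stage $E$, which empties into $I$ at rate $\kappa$. Take $a_0=0$ and $c\cdot x=\kappa E+I/\kappa$. With parameters $A,\eta>0$, set

$$\begin{gathered}s_1(0)=s_2(0)=\tfrac12,\qquad x_1(0)=0,\qquad x_2(0)=x^\circ,\\ f_1=A\,h(bI_2),\qquad f_2=\eta\,h(bI_2+\eta I_1),\qquad n_1=\eta,\qquad n_2=\eta^{-2}.\end{gathered}$$

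Consider $v\equiv0$, and let a tilde denote multiplication by $\eta^2$. Besides the equation for $p_1$, system (3) reads

$$\begin{aligned}-\dot{\mathbf q}_1&=G^\top\mathbf q_1+\eta c+\tilde m_2h'(y_2)e_I,\\ -\dot{\tilde p}_2&=\eta h(y_2)(\tilde q_2-\tilde p_2),\\ -\dot{\tilde{\mathbf q}}_2&=G^\top\tilde{\mathbf q}_2+c+\big(\eta^2Am_1h'(y_1)+\eta\tilde m_2h'(y_2)\big)be_I.\end{aligned}$$

These equations and (1) depend continuously on $\eta$ down to $\eta=0$. At $\eta=0$ we have $y_1=y_2=y$, $s_2=\frac12$ and $\tilde p_2=0$. Consequently,

$$q_1(t)=\frac12\int_t^Tk(\tau-t)\,\omega(T-\tau)\,h'(y(\tau))\,d\tau,$$

where

$$k(t)=\frac{\kappa(e^{-\gamma t}-e^{-\kappa t})}{\kappa-\gamma},\qquad \omega(t)=1-e^{-\kappa t}+\frac1\kappa\int_0^tk.$$

As $\kappa\to\infty$, $k(t)\to e^{-\gamma t}$ and $\omega(t)\to1$ boundedly on $(0,T]$. Hence $q_1\to\Lambda_y/2$.

The function $q_1$ does not depend on $A$, and (4) gives $p_1(t)\to q_1(t)$ as $A\to\infty$ for $t<T$. Choose $\kappa$ large, then $A$ large, then $\eta>0$ small. We obtain $(-1)^k(p_1(t_k)-L/2)>0$ for all $k$, and Lemma 1(b) applies.

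*Case 2: $\gamma T>\Theta(h_0)$.* Here $\Lambda_y$ is formed with $h_0$. Let $I$ be the first stage, and set

$$\begin{gathered}f_0=h_0(bI),\qquad f_1=A\,h(I_2),\qquad f_2=h(I_2),\\ n_1=n_2=1,\qquad s_2(0)=\tfrac12,\qquad x_2(0)=\tfrac12e_I.\end{gathered}\tag{8}$$

Take $x_1(0)=x^\circ$ and $s_1(0)=\eta$. Group 1 infects nobody, so $q_1=b\Lambda_{bI_1}$. As $\eta\to0$, $bI_1\to y$ uniformly. By (4), choosing $A$ large and then $\eta$ small gives $(-1)^k(p_1(t_k)-bL)>0$. Lemma 1(b) applies again. ∎

**Remark 1.** For concave $h$, the chain is not needed to break the one-switch structure. If $\gamma T>\Theta(h)$, Proposition 1(i) and (6) give $a>0$ such that $y=ae^{-\gamma t}$ has $\dot\Lambda_y(0)>0$. This yields (7) with $N=2$. Case 1 then produces an ordinary two-group SEIR model in which every optimal control waits before vaccinating.

### C. Singular arcs and chattering

We next show that, for convex costs, the exclusion of singular arcs also fails as soon as the threshold is passed. The mechanism is Fuller's phenomenon [9], [10]. The Appendix proves the form needed here with a homogeneous Lyapunov function, a standard tool of finite-time stability [12].

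**Lemma 5.** Let $h_0$ be $C^2$ near $a$ with $h_0''(a)>0$, and put $\Delta(Y)=h_0'(a+Y)-h_0'(a)$. Let $f$ be positive and continuous on $[0,3\ell]$, and let $\bar w>0$. There is $\varepsilon>0$ with the following property. Suppose that absolutely continuous functions $X,Y,Q,P$, bounded in absolute value by $\varepsilon$ on $[0,3\ell]$, satisfy

$$\dot X=-fX-w,\quad\dot Y=fX-\gamma Y,\quad\dot Q=\gamma Q-\Delta(Y),\quad\dot P=f(P-Q),\tag{9}$$

where $|w|\le\bar w$ and $Pw\ge\bar w|P|/4$ a.e. Then all four vanish on $[\ell,2\ell]$. If also $Y(0)\ne0$, then $P$ changes sign infinitely often in $(0,\ell)$.

**Theorem 3.** Let $h$ be any response. Let $h_0\in C^2(0,\infty)$ satisfy $h_0''>0$, and let $\gamma T>\Theta(h_0)$. There is an instance satisfying Assumption 1, with $K=2$ and $v_2^{\max}=0$, that has a unique optimal control. Within the first week, $v_1$ switches infinitely often between $0$ and $v_1^{\max}$, and afterwards satisfies $0<v_1<v_1^{\max}$ on an interval.

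*Proof.* Use the network (8), with a chain feeding $I$. The function $f=Ah(I_2)$ is positive and $C^1$, and it does not depend on the control, on $b$, or on the chain.

Put $S=bs_1$, $y=bI_1$, $\nu=bv_1$ and $c_v=bL$, and let $\iota$ be $b$ times the outflow of the chain in group 1. Provided the supply is slack and $S$ stays positive, the problem is

$$\min_{0\le\nu\le\bar\nu}\int_0^T\big(h_0(y)+L\nu\big)dt,\qquad\dot S=-fS-\nu,\quad\dot y=fS-\gamma y+\iota.\tag{10}$$

The map $\nu\mapsto y$ is affine and injective, so (10) is strictly convex. Its gradient is $L-p$, where $q=\Lambda_y$ is formed with $h_0$, $-\dot p=f(q-p)$ and $p(T)=0$.

*Step 1: a constant switching function.* By Proposition 1(ii), there are $a<\bar a$ and $0<\delta<\min\{7,T/3\}$ such that

$$(e^{-2\gamma\delta}-e^{-\gamma(T-\delta)})\,h_0'(\bar a)>h_0'(a).$$

Set $L=h_0'(a)/\gamma$ and $y^*=a-\chi_1+\zeta\chi_2$, where $\chi_1,\chi_2$ are smooth and:

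- $\chi_1$ is positive on $(\delta,2\delta)$, zero elsewhere, and small enough in $C^1$ that $y^*>0$ and $\dot y^*+\gamma y^*>0$;
- $\chi_2$ is nondecreasing, equal to $0$ on $[0,2\delta]$ and to $1$ on $[3\delta,T]$.

The function $q^*=\Lambda_{y^*}$ satisfies $q^*(\delta)<L$ for $\zeta=0$ and $q^*(\delta)>L$ for $\zeta=\bar a-a$. Fix an intermediate $\zeta$ with $q^*(\delta)=L$. By (6),

$$\frac d{dt}\big[e^{-\gamma t}(q^*-L)\big]=e^{-\gamma t}\big(h_0'(a)-h_0'(y^*)\big).$$

Thus $q^*-L$ vanishes on $[0,\delta]$, is positive on $(\delta,2\delta]$, and changes sign exactly once afterwards.

Let $p^*$ be the corresponding adjoint, $F(t)=\int_0^tf$, and $\Pi=e^{-F}(p^*-L)$. Then

$$\dot\Pi=-fe^{-F}(q^*-L),\qquad\Pi(T)=-Le^{-F(T)}.$$

As $A\to0$, $\Pi(\delta)\to-L$. On the other hand, $q^*\ge0$ gives, with $c_1>0$ independent of $A$,

$$\Pi(\delta)\ge c_1\big(e^{-F(4\delta/3)}-e^{-F(5\delta/3)}\big)-Le^{-F(2\delta)},$$

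which is positive for large $A$. Fix $A$ with $\Pi(\delta)=0$. After time $\delta$, $\Pi$ first decreases and then increases to a negative value. Hence $p^*=L$ on $[0,\delta]$ and $p^*\le L$ on $[\delta,T]$.

*Step 2: an ideal inflow.* Choose $S(0)>0$ so small that $S(0)f<\dot y^*+\gamma y^*$ on $[0,T]$. Then choose $\bar\nu>0$ so small that $S>0$ for every control.

Take a smooth control $\nu^*$ equal to $\bar\nu/2$ on $[0,\delta/2]$ and to $0$ on $[\delta,T]$, and let $S^*$ be its state. Define

$$\iota^*=\dot y^*+\gamma y^*-fS^*,$$

a positive $C^1$ function. For $\iota=\iota^*$ and $y(0)=a$, the control $\nu^*$ produces $y^*$. By Step 1 it satisfies the first-order condition, so it is the unique minimizer of (10).

*Step 3: realization by a chain.* Replace $\iota^*$ by $\iota_\lambda$ from Lemma 4, and take $y(0)=a+1/\lambda$. For $b$ large, the initial proportions sum to at most one and the supply is slack. So (10) is now a genuine instance. Let $\nu_\lambda$ be its unique minimizer.

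The objectives are weak-* continuous and converge uniformly in $\nu$ as $\lambda\to\infty$. Hence $\nu_\lambda\to\nu^*$ weak-*, and $(S,y,q,p)\to(S^*,y^*,q^*,p^*)$ uniformly.

On $[0,\delta/2]$, define $\hat S=(\gamma a-\iota_\lambda)/f$ and $\hat\nu=-\dot{\hat S}-f\hat S$. Since $\iota_\lambda\to\iota^*$ in $C^1$, we have $\hat S\to S^*$ and $\hat\nu\to\bar\nu/2$ uniformly. The functions

$$(X,Y,Q,P)=(S-\hat S,\ y-a,\ q-L,\ p-L),\qquad w=\nu_\lambda-\hat\nu,$$

solve (9), and the first four tend uniformly to zero.

Optimality gives $\nu_\lambda=\bar\nu$ where $P>0$ and $\nu_\lambda=0$ where $P<0$. For large $\lambda$, Lemma 5 therefore applies with $\bar w=\bar\nu$ and $\ell=\delta/6$. On $[\ell,2\ell]$ we have $X=0$, so $\nu_\lambda=\hat\nu\in(0,\bar\nu)$. Since $Y(0)=1/\lambda\ne0$, infinitely many switches occur before time $\ell$. ∎

### D. Linearity is necessary in the SIR model

The last result uses no auxiliary stages and also allows nonlinear recovery. In place of Assumption 1, take $x=(I,R)$ and

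$$g(x)=(-r(I),r(I)),\qquad f_i=a_ih\Big(\sum_j\beta_{ij}I_j\Big),\qquad f_0(x)=h_0(I).$$

**Theorem 4.** Let $h,h_0,r\in C^2[0,\infty)$ vanish at $0$ and have positive derivatives on $[0,\infty)$. Suppose that $h$ is not linear, or that $h_0$ or $r$ is not linear on $[0,1]$. Then, for every sufficiently large $T$, there is a three-group instance in which optimal controls exist and none is one-switch. All of $a_i,\beta_{ij},n_i,s_i(0),I_i(0),v_i^{\max}$ can be taken positive.

*Proof.* Suppose that no such instance exists for a sequence of horizons $T\to\infty$. We show that all three functions are linear.

*Step 1: monotonicity.* Fix one of these horizons, positive data, and $v\equiv0$. We claim that $q_1(0)\ge p_1(0)$.

Since $q_1(T)=0$ and $\dot q_1(T)=-n_1h_0'(I_1(T))<0$, formula (4) gives $p_1>0$ just before $T$. If the claim fails, then $\dot p_1(0)>0$. There is then a time at which $p_1>0$ and $\dot p_1>0$. Indeed, if $p_1>0$ on $[0,T)$, take a time near $0$. Otherwise, apply the mean value theorem after the last zero of $p_1$ in $[0,T)$.

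Such times form an open set. Hence some week contains interior points $t_1<t_2$ with $0<p_1(t_1)<p_1(t_2)$. Lemma 1(b) now gives an instance of the excluded kind, which proves the claim.

Take $I_1(0)=\alpha$ and $s_1(0)=1-\alpha$. By (5), the unvaccinated burden $B$ is nondecreasing in $\alpha$. By continuous dependence, this holds on $0\le\alpha\le1$ for all nonnegative data. It also survives each of the limits below.

*Step 2: a delayed outbreak.* Fix $0<\delta<T$ and $\rho>0$. Let $y_1=y_3=I_3$, $s_3(0)=\frac12$ and $I_3(0)=\varepsilon$. Choose $a_3$ and $a_1$ so that

$$\tfrac12a_3h'(0)-r'(0)=\rho,\qquad a_1=\frac{\rho e^{-\rho\delta}}{\varepsilon h'(0)}.$$

As $\varepsilon\to0$, linearization gives $I_3/\varepsilon\to e^{\rho t}$, so $f_1\to\rho e^{\rho(t-\delta)}$ uniformly on $[0,T]$. Now let $\rho\to\infty$. Then $s_1$ tends to $1-\alpha$ before $\delta$ and to $0$ after $\delta$.

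Apply Gronwall's inequality to $\dot R_1=r(1-s_1-R_1)$. It shows that $I_1$ converges boundedly, for $t\ne\delta$, to the following function $I^\alpha$. It starts at $\alpha$ and solves $\dot I=-r(I)$, apart from an upward jump of size $1-\alpha$ at time $\delta$.

*Step 3: two ways to measure the outbreak.* With $(n_1,n_2,n_3)=(1,0,0)$, the limiting burden is $\int_0^Th_0(I^\alpha)\,dt$.

Alternatively, take $(n_1,n_2,n_3)=(0,1,0)$, $s_2(0)=1$, $I_2(0)=0$ and $y_2=\beta I_1$, for any $\beta>0$. Divide $B$ by $a_2$ and let $a_2\to0$ before taking the limits of Step 2. The result is

$$\frac{h_0'(0)}{r'(0)}\int_0^T\big(1-e^{-r'(0)(T-t)}\big)\,h(\beta I^\alpha(t))\,dt.$$

Let $T\to\infty$, using the exponential decay of $I^\alpha$. For both $\varphi=h_0$ and $\varphi=h(\beta\,\cdot)$, the map

$$\alpha\longmapsto\int_0^\infty\varphi(I^\alpha)\,dt$$

is therefore nondecreasing on $[0,1]$.

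*Step 4: rigidity.* The curve $I^0$ is the curve $I^1$ delayed by $\delta$. The map thus has equal values at its two endpoints, so it is constant.

Let $H(x)=\int_0^x\varphi/r$, and let $\Phi_t$ be the flow of $\dot I=-r(I)$. Constancy reads

$$H(\alpha)-H(\Phi_\delta\alpha)+H(1-\alpha+\Phi_\delta\alpha)=H(1)\qquad\text{for all }\delta>0.$$

Differentiating at $\delta=0$ gives $r(\alpha)\big(H'(\alpha)-H'(1)\big)=0$. Hence $\varphi/r$ is constant on $(0,1]$.

It follows that $h_0$ is proportional to $r$ on $[0,1]$, and that

$$\frac{h(\beta x)}\beta=\frac{h'(0)}{r'(0)}\,r(x)\qquad(0\le x\le1,\ \beta>0).$$

Letting $\beta\to0$ shows that $r$ is linear on $[0,1]$. Then $h_0$ is linear there too, and $h$ is linear on $[0,\infty)$. ∎

When all three functions are linear, Theorem 1 applies on every horizon. Within this class of SIR models, the linearity assumption of [1] is therefore necessary and sufficient for its conclusion to hold on all networks and horizons.

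## V. Numerical Examples

The following values come from Proposition 1, not from simulation. The last column uses the recovery rate $\gamma=1/7$ per day of [1].

| Response | $\Theta(h)$ | Critical horizon (days) |
|---|---|---|
| $y^{0.99}$ | $4.652$ | $32.6$ |
| $y^{0.97}$ | $3.615$ | $25.3$ |
| $y^{0.9}$ | $2.558$ | $17.9$ |
| $\ln(1+y)$ | $1$ | $7$ |
| $y/(1+y)$ | $\ln2$ | $4.85$ |
| $y+y^2$, or $y^\alpha$ with $\alpha>1$ | $0$ | $0$ |

For the three concave families, Proposition 1(i) reduces to the following conditions, each required for all $a>0$:

- for $y^\alpha$, $\ 1-e^{-\alpha\theta}\le\alpha$;
- for $\ln(1+y)$, $\ 1-e^{-\theta}\le(1-e^{-z})/z$ with $z=a/(1+a)$;
- for $y/(1+y)$, $\ e^{-\theta}\ge a/(1+2a)$.

For $\gamma T>1$, the critical exponent is the positive root of $\alpha=1-e^{-\gamma T\alpha}$. On the 28-day horizon of [1], this root is $\alpha_*\approx0.980$. With linear cost, power-law incidence thus preserves the one-switch structure in every instance exactly when $\alpha_*\le\alpha\le1$. For mass-action incidence and the cost response $y+y^2$, Theorem 3 gives chattering on every horizon.

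These thresholds are worst cases, and the counterexamples use extreme parameters. The proof of Lemma 2 needs (2) only along the exposures that actually occur. For example, with $h(y)=y/(1+y)$, linear cost and exposures bounded by $\bar y$, the condition $\gamma T\le\ln(2+1/\bar y)$ suffices.

## VI. Conclusion

Within the class of Assumption 1, the reduction of optimal vaccination to one stopping time per group and week is valid for all instances exactly when $\gamma T\le\Theta$. Past that horizon, no bound on the number of switches holds uniformly over stage structures, even for two groups. For smooth SIR models with positive derivatives, only linear data allow the reduction on all networks and horizons.

Two questions remain open. For plain SIR models with nonlinear smooth incidence, linear recovery and a linear prevalence cost, Theorems 1 and 4 show that the critical horizon is finite and at least $\Theta/\gamma$, but they do not give its value. We have also not decided whether concave incidence alone can produce an optimal singular arc.

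## Appendix: Proofs of Auxiliary Results

**Proof of Lemma 2.** Let $\beta\ge0$ satisfy Assumption 1(d), and let $y>0$ satisfy $\dot y\ge-\gamma y$. Put

$$k(t)=\beta\cdot e^{Gt}e_1,\qquad\Psi(t,\sigma)=\int_t^\sigma k(\tau-t)h'(y(\tau))\,d\tau.$$

We first show that $\Psi$ is nonincreasing in $t$ for $0\le t\le\sigma\le T$.

Apply (2) to $\tau\mapsto y(t+\tau/\gamma)$, extended by a constant to a profile. This gives $\gamma\Lambda_y(t,\sigma)\le h'(y(t))$. By (6), $\Lambda_y(\cdot,\sigma)$ is nonincreasing, and it remains so when extended by zero for $t>\sigma$.

Next, $\bar k:=\dot k+\gamma k=\beta^\top(G+\gamma\,\mathrm{Id})e^{Gt}e_1$ is nonnegative. Substituting $k(t)=k(0)e^{-\gamma t}+\int_0^te^{-\gamma(t-\rho)}\bar k(\rho)\,d\rho$ gives

$$\Psi(t,\sigma)=k(0)\Lambda_y(t,\sigma)+\int_0^T\bar k(\rho)\Lambda_y(t+\rho,\sigma)\,d\rho.$$

Both terms are nonincreasing in $t$, as required. The same argument applies to $h_0$.

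Let $\Psi_{ij}$ correspond to $\beta_{ij}$ and $y_i$, and put $\mu_i=-\dot m_i$, so that $m_i(t)=\int_t^T\mu_i$. Variation of constants in (3) and Fubini's theorem give

$$q_j(t)=q_j^0(t)+\sum_ia_i\int_t^T\Psi_{ij}(t,\sigma)\mu_i(\sigma)\,d\sigma,$$

where

$$q_j^0(t)=n_j\int_t^T\nabla f_0(x_j(\tau))\cdot e^{G(\tau-t)}e_1\,d\tau.$$

The function $q_j^0$ is nonincreasing. This is immediate for the linear part of $f_0$, and follows from the preceding argument for the nonlinear part. It is positive on $[0,T)$ by Assumption 1(c), and it vanishes at $T$.

Equations (1) and (3) give $\dot m_j=s_j\dot q_j-(v_j/s_j)m_j$. Since $\Psi_{ij}(t,t)=0$, we obtain

$$\mu_j(t)=-s_j\dot q_j^0+\frac{v_j}{s_j}\int_t^T\mu_j+s_j\sum_ia_i\int_t^T\big(-\partial_t\Psi_{ij}(t,\sigma)\big)\mu_i(\sigma)\,d\sigma.$$

This is a Volterra system with a bounded nonnegative kernel and nonnegative forcing. Its Neumann series yields $\mu_j\ge-s_j\dot q_j^0$. As $s_j$ is nonincreasing, $m_j(t)\ge s_j(T)q_j^0(t)>0$ for $t<T$. ∎

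**Proof of Lemma 3.** Rescale time so that $\gamma=1$, and let the profile $y^\circ$ violate (2) with $\theta=T$. Let $[0,t_0]$ be the maximal initial subinterval of $[0,T]$ on which $h'\circ y^\circ$ is constant. The violation forces $t_0<T$, and splitting the integral at $t_0$ shows that $y^\circ(t_0+\cdot)$ also violates (2). We may therefore assume that $h'$ is nonconstant in every neighborhood of $a=y^\circ(0)$.

Choose $\delta'\in(0,\delta)$ so that the violation persists for $\theta=T-\delta'$. For $0\le\ell\le T-\delta'$, set

$$y(t)=y^\circ\big(\max\{t-\delta'-\ell,0\}\big)\qquad(t\ge\delta').$$

The value $\Lambda_y(\delta')$ is continuous in $\ell$. It exceeds $h'(a)$ at $\ell=0$ and is below $h'(a)$ at $\ell=T-\delta'$. It thus takes every value in some neighborhood $\mathcal N$ of $h'(a)$.

On $[0,\delta']$, let $y$ equal $w(t)=a+\varepsilon\sin(2\pi Nt/\delta')$. For small $\varepsilon>0$ we have $w>0$ and $\dot w+w>0$. Moreover, the function

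$$\bar\Lambda(t)=\int_0^\infty e^{-\tau}h'(w(t+\tau))\,d\tau$$

takes its values in $\mathcal N$. It has period $\delta'/N$ and solves $\dot{\bar\Lambda}=\bar\Lambda-h'(w)$, so it is nonconstant.

Choose $\ell$ with $\Lambda_y(\delta')=\bar\Lambda(\delta')$. By (6), $\Lambda_y=\bar\Lambda$ on $[0,\delta']$. Take $L$ strictly between the extreme values of $\bar\Lambda$, and choose $t_k$ inside the $k$th period so that (7) holds.

Finally, approximate the continuous nondecreasing function $e^ty(t)$ uniformly by a smooth function with positive derivative. The strict inequalities (7) persist. ∎

**Proof of Lemma 4.** Extend $\iota$ to a nonnegative, compactly supported function on $[0,\infty)$ of the same regularity. Set $\xi_k(0)=\iota(k/\lambda)/\lambda$, which vanishes for all large $k$. If $Z$ is Poisson with mean $\lambda t$, then

$$\iota_\lambda(t)=\mathbb E\,\iota(Z/\lambda),\qquad\dot\iota_\lambda(t)=\mathbb E\,\lambda\big[\iota((Z+1)/\lambda)-\iota(Z/\lambda)\big].$$

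The variable $Z/\lambda$ has mean $t$ and variance at most $T/\lambda$. Chebyshev's inequality and uniform continuity give both claims. ∎

**Proof of Lemma 5.** Give $X,Y,Q,P$ the weights $1,2,3,4$, and put

$$\varrho=|X|+|Y|^{1/2}+|Q|^{1/3}+|P|^{1/4}.$$

Below, $c$ and $C$ denote positive constants independent of the solution, and $\varepsilon$ is small. By (9), $U_1=PX+QY$ satisfies

$$\dot U_1=-Pw-Y\Delta(Y)\le-c\,(|P|+Y^2).$$

Let $\Gamma(P,Q)=PQ\,(P^6+Q^8)^{-1/12}$, with $\Gamma(0,0)=0$. This function is weighted homogeneous of degree five. It is $C^1$, with $\Gamma_P=O(\varrho)$ and $\Gamma_Q=O(\varrho^2)$. The function $Q\Gamma_P$ has degree four and equals $|Q|^{4/3}$ when $P=0$. Compactness of the weighted unit sphere therefore gives

$$Q\Gamma_P\ge\tfrac12|Q|^{4/3}-C|P|.$$

For $U_2=\Gamma-YX^3$, differentiation and Young's inequality yield

$$\dot U_2=-f\,(Q\Gamma_P+X^4)+O(|Y|\varrho^2)+O(\varrho^5)\le-c\varrho^4+C(|P|+Y^2).$$

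For a large constant $C_1$, the function $U=U_2+C_1U_1$ then satisfies

$$|U|\le C\varrho^5,\qquad\dot U\le-c\varrho^4,\qquad\text{and hence}\qquad\dot U\le-c'|U|^{4/5}$$

for some $c'>0$.

If $U(t)>0$ for some $t\ge\ell$, integrating backward gives $U(0)\ge(c'\ell/5)^5$. If $U(t)<0$ for some $t\le2\ell$, integrating forward gives $|U(3\ell)|\ge(c'\ell/5)^5$. Both are impossible for small $\varepsilon$. Thus $U=0$ on $[\ell,2\ell]$, and so $\varrho=0$ there.

Now suppose $Y(0)\ne0$, and let $t_e\in(0,\ell]$ be the first zero of $\varrho$. Assume that $P\ge0$ on some interval $[t',t_e]$ with $t'<t_e$. Where $P>0$, we have $w>0$ a.e.

The derivative of an absolutely continuous function vanishes a.e. on its zero set. Applying this repeatedly in (9) gives $Q=Y=X=w=0$ a.e. on $\{P=0\}$. So $w\ge0$ a.e. on $[t',t_e]$.

Integrating (9) backward from $t_e$ now gives, in turn, $X\ge0$, $Y\le0$, $Q\le0$ and $P\le0$. Hence $P=0$ on $[t',t_e]$, and then $\varrho=0$ there, contradicting the choice of $t_e$. The case $P\le0$ is symmetric. Therefore $P$ takes both signs in every left neighborhood of $t_e$. ∎
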